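# SHORT HIT-AND-RUN SEQUENCES GIVE LINEAR COMPLEXITY IN DIMENSION ON A CLASS OF GLOBAL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zabinsky and Smith proposed to imitate pure adaptive search by running a Hit-and-Run sequence in each improving level set. They asked how long the sequence should be, and hoped for complexity linear in the dimension $n$ on problems with many local minima. We prove that a length independent of $n$ suffices on a class of such problems. The objective is an unconstrained, well-conditioned quadratic plus smooth bounded terms of any fixed amplitude. The interactions must have bounded degree, and must split into bounded blocks after a small number of terms per variable is deleted. The algorithm knows neither the blocks nor the coordinates. For fixed $m$ and large $n$, from a uniform start in a large cube containing the optimum, it comes within $n/m$ of the global minimum in $O(n)$ Hit-and-Run steps, with probability exponentially close to one. The class includes rotated Rastrigin functions and programs whose exact solution is NP-hard. The constants are very large.

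**Key Words:** Random search, global optimization, Hit-and-Run, algorithm complexity.

## 1 Introduction

Consider the problem

$$(P)\qquad \min_{x\in\mathbf R^n} f(x),$$

where $f$ is smooth and may have exponentially many local minima. Pure adaptive search draws each point uniformly from the set of points that improve on the last one. Its iteration count is linear in dimension on Lipschitz programs [20], but its iterations are hard to carry out.

Zabinsky and Smith [19] suggested replacing each uniform draw by a Hit-and-Run sequence, and asked what its length should be. They analyzed length one, the Adaptive Mixing Algorithm (AMA), on spherical quadratic programs. Their stated interest was in quadratic programs with a perturbation, such as a sine wave, that makes the problem global. They closed with the hope that some random search method has linear complexity in global optimization.

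Three later lines of work bear on this hope.

(a) Improving Hit-and-Run needs $O(n^{5/2})$ function evaluations on positive definite quadratic programs [21]. These have a single local minimum.

(b) Hit-and-Run mixes in polynomial time on convex bodies [13], and in about $n^2$ steps from a warm start on isotropic ones [22]. Sampling leads to polynomial algorithms for convex [10] and nearly convex [3] programs. However, one uniform point in a general convex body already requires nearly $n^2$ membership tests [18].

(c) Random walk Metropolis on a smooth product density approaches a diffusion on a time scale of $n$ steps [16,9]. Langevin methods solve nonconvex programs at a cost governed by a logarithmic Sobolev constant, which is in general exponential in $n$ [15]. These methods use a temperature, a step size, and values or gradients of $f$.

We show that the algorithms proposed in [19] have linear complexity, at a fixed accuracy per variable, on a class of global problems. The sequence length does not grow with $n$, so the total number of Hit-and-Run steps is linear, as is the number of iterations.

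The proof does not show that the sequences mix. Lowering the level concentrates the distribution of the current point by at most a constant factor. A sequence of constant length undoes this whenever the distribution is exponentially more concentrated than that of pure adaptive search. The search therefore avoids sets that pure adaptive search visits with sufficiently small exponential probability. The set where it could stall is one of them.

Several tools are borrowed. The comparison of Hit-and-Run with a Metropolis walk is in the manner of [17], and the use of small sets follows [5]. The block argument adapts the free energy method of Holley [7]. Drawing conclusions from chains that have not mixed is also the theme of [2,12].

## 2 Adaptive Mixing With Sequences Of Length $\ell$

Write $P_y=\{x:f(x)<y\}$. The algorithm has a sequence length $\ell$ and a window length $w\in[1,\infty]$.

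**Algorithm AMA$(\ell,w)$**

**Step 0.** Draw $X_0$ uniformly from a cube $S$. Set $Y_0=f(X_0)$ and $k=0$.

**Step 1.** Set $x=X_k$ and repeat the following $\ell$ times.

- Draw a uniform direction $\theta$.
- If $w=\infty$, the *window* is the line through $x$ in direction $\theta$. Otherwise it is a segment of that line of length $w$, placed uniformly at random subject to containing $x$.
- Replace $x$ by a uniform point of the intersection of the window with $P_{Y_k}$. If the intersection has length zero, keep $x$.

**Step 2.** Set $X_{k+1}=x$ and $Y_{k+1}=f(x)$. Increment $k$ and return to Step 1.

For $w=\infty$ this is the class proposed in [19], and $\ell=1$ gives the AMA. A finite window, as in slice sampling [14], serves only to save function evaluations. The cube is used only for the start and does not constrain the search.

## 3 Complexity Analysis

### 3.1 Definitions and Notation

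Let $x_*$ be a global minimizer, $y_*=f(x_*)$, and $y^*=\max_S f$. As in [19], $K_{\alpha,m}$ is the least $k$ for which

$$\Pr\big(Y_k\le y_*+(y^*-y_*)/m\big)\ge1-\alpha .$$

We use two conditions. The first bounds the curvature and confines the local minima.

**(C1)** The function $f$ is $C^2$, and for some $L\ge1$ and all $x$,

$$\|\nabla^2f(x)\|\le L,\qquad (x-x_*)\cdot\nabla f(x)\ge |x-x_*|^2/L-Ln .$$

For $\beta>0$ put

$$Z(\beta)=\int e^{-\beta f},\qquad \pi_\beta=e^{-\beta f}/Z(\beta),\qquad Q_\beta(u)=\int|2\nabla u+\beta u\nabla f|^2 .$$

**(C2)** For $0<\beta\le\bar\beta$ and every compactly supported Lipschitz $u$ with $\int u^2=1$,

$$\int u^2\ln(u^2/\pi_\beta)\le (A/\beta)\,Q_\beta(u)+\eta n .$$

With $\eta=0$, (C2) is a logarithmic Sobolev inequality. The term $\eta n$ makes it much weaker. For example, it allows a bottleneck between two sets of probability $1/2$.

### 3.2 Theoretical Analysis

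**Theorem 3.1** *Given $L\ge1$ and $m>1$, there are $\eta,\bar\beta>0$ with the following property. For each $\sigma\ge50L^2$ there is a constant $C$, and for each $A\ge1$ there are further constants $\ell_0,w_0,n_0$, none depending on $n$ or $f$.*

*Let $n\ge n_0$, let $f$ satisfy (C1) and (C2), and let $S$ be a cube of side $\sigma$ containing $x_*$. Then for $\ell\ge\ell_0$ and $w_0\le w\le\infty$, AMA$(\ell,w)$ satisfies*

$$\Pr\big(Y_{\lceil Cn\rceil}\le y_*+n/m\big)\ge1-\ell e^{-\eta n/2}.$$

*For fixed $\ell$ and fixed finite $w$, this value is reached within $O(n\ln n)$ function evaluations, with probability tending to one as $n\to\infty$.*

**Proof:** See Appendices B and C, and Appendix A for the last statement. ∎

The cube contains a point at distance at least $\sigma\sqrt n/2$ from $x_*$, so $y^*-y_*\ge n$ by inequality (1) in Appendix B. Hence, for fixed $\alpha$ and $\ell\ge\ell_0$ and all large $n$,

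$$K_{\alpha,m}\le\lceil Cn\rceil .$$

The constant $C$ is bounded by a polynomial in $L$, $\sigma$ and $m$. The length $\ell_0$ given by the proof is exponential in a polynomial in these and $A$.

### 3.3 Perturbed Quadratic Programs

Call $(P)$ a *perturbed quadratic program with constant $D\ge1$* if

$$f(x)=g(\Gamma x+z_0),\qquad g(z)=\tfrac12|z|^2+\sum_e p_e(z),$$

where:

- $\|\Gamma\|\le D$ and $\|\Gamma^{-1}\|\le D$;
- each $p_e$ is $C^2$, with $|p_e|\le D$ and $\|\nabla^2p_e\|\le D$;
- each term $p_e$ involves at most $D$ coordinates, and each coordinate occurs in at most $D$ terms.

The perturbation need not be small. It can cancel the quadratic on a cube of any fixed side and replace it with another landscape.

Call the program *$(r,\xi)$-decomposable* if the coordinates of $z$ can be partitioned into blocks of size at most $r$ so that at most $\xi n$ terms involve more than one block.

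**Lemma 3.2** *An $(r,\xi)$-decomposable perturbed quadratic program satisfies (C1) with $L=8D^4$. For every $\bar\beta$ it satisfies (C2) with*

$$A=D^2e^{2\bar\beta rD^2},\qquad \eta=4\bar\beta D^2\xi .$$

**Proof:** See Appendix D. ∎

**Theorem 3.3** *Given $D$ and $m$, there is $\xi>0$ with the following property. Fix any $r$ and any $\sigma\ge3200D^8$. Then the conclusions of Theorem 3.1 hold for all $(r,\xi)$-decomposable perturbed quadratic programs with constant $D$. The constants $\eta,C,\ell_0,w_0,n_0$ depend only on $D,m,r,\sigma$.*

**Proof:** Take $\eta$ and $\bar\beta$ from Theorem 3.1 with $L=8D^4$. Put $\xi=\eta/(4\bar\beta D^2)$ and apply Lemma 3.2. ∎

## 4 Examples And Comparisons

### 4.1 Examples

**A sine wave component.** Any rotation and translation of the Rastrigin function

$$g(z)=\sum_i\big(\tfrac12z_i^2+5(1-\cos2\pi z_i)\big)$$

is $(1,0)$-decomposable and has exponentially many local minima. Gradient flow leaves every $z_i$ in its initial basin, so from the same start its expected final error is proportional to $n$. By Theorem 3.3, adaptive mixing makes the error per variable smaller than any prescribed constant in $O(n)$ steps.

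**Coupled variables.** Terms placed on the edges of a chain, a grid of fixed dimension, or a planar graph of bounded degree give $(r,\xi)$-decomposable programs for every $\xi$, with $r$ independent of $n$. For planar graphs this follows from the separator theorem [11]. Theorem 3.3 applies to these families for every $m$.

**An NP-hard family.** Let $c\ge0$ be smooth, zero on $[-2,2]$, and equal to $t^2/2$ for $|t|\ge3$. For a graph of maximum degree three, put

$$g(z)=\sum_i\big(c(z_i)-\sin^2z_i\big)+\sum_{\text{edges }ij}\sin^2z_i\,\sin^2z_j .$$

This is a perturbed quadratic program with an absolute constant $D$. Apart from $c$, it is multilinear in the numbers $\sin^2z_i$. Rounding these to $0$ or $1$, and deleting one end of each selected edge, turns any $z$ into an independent set of size at least $-g(z)$. Thus $-y_*$ is the independence number.

For planar graphs, Theorem 3.3 applies, although computing $y_*$ is NP-hard [4]. For general graphs of degree three, even reaching $y_*+n/m$ is NP-hard for some fixed $m$ [1]. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time algorithm needs some hypothesis such as decomposability.

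### 4.2 Comparisons Between Algorithms

Approximation schemes based on separators [11] must be given the graph and the coordinates. Adaptive mixing only tests inequalities $f(x)<f(X_k)$.

At accuracy $n/m$, the annealing result of [3] allows a perturbation of total size $O(1)$ and uses about $n^{4.5}$ evaluations. Theorem 3.3 allows total size of order $n$. In exchange, it needs smoothness and structure that [3] does not.

Lemma 3.2 could also be combined with the Fisher information bounds of [2], so linear cost is to be expected from a tuned finite-difference Langevin method. Theorem 3.1 shows that a monotone search using only comparisons achieves a linear number of steps, with no temperature or cooling schedule.

No method using only comparisons can be sublinear. Take $f=\frac12|x-x_*|^2$ with $x_*$ uniform in $S$. For fixed internal randomness, $q$ binary comparisons allow at most $2^q$ outputs. Each succeeds on a fraction at most $(4\pi e/(m\sigma^2))^{n/2}$ of $S$, so $q$ must be at least of order $n$.

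## 5 Summary

On smooth programs satisfying (C1) and (C2), and from a sufficiently spread random start, Hit-and-Run sequences of bounded length give a fixed accuracy per variable in a number of steps linear in dimension. This covers decomposable perturbed quadratic programs of any fixed amplitude, and realizes the hope of [19] for that class.

The theorem does not locate the exact global minimizer, and it does not treat hard constraints. For perturbed quadratic programs our bound on the length is doubly exponential in a polynomial in $m$ and $r$. The smallest sufficient length remains open, and nothing is claimed for length one.

# Appendix

## A Implementation Details

For finite $w$, a step is carried out by drawing uniform points of the window until one lies in the level set. We count these evaluations using the notation of Appendix B.

From a point outside the set $F$, the acceptable part of the window has length at least $d$. By (4), conditionally on the past, the number of trials exceeds $t$ with probability at most

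$$\mathbf E\,e^{-td/w}\le 2Lw/(\gamma t).$$

Appendix C shows that, with probability tending to one, the target is reached within $\ell\lceil Cn\rceil$ steps without a visit to $F$. The trials made in these steps are stochastically dominated by a sum of $O(n)$ independent variables with tails $O(1/t)$.

The probability that any of these variables exceeds $n\ln n$ is $O(1/\ln n)$. After truncation at $n\ln n$, their sum has mean $O(n\ln n)$ and variance $O(n^2\ln n)$. Chebyshev's inequality gives the last statement of Theorem 3.1.

## B Four Lemmas

Take $x_*=0$ and $y_*=0$, and let $n$ be large. Define

$$b=2m\big(1+2L+\ln(2Lm)\big),\quad \gamma=\frac1{12bL^3},\quad \eta=\frac\gamma{40},\quad a=\frac{200L^2}{\gamma^2},\quad \bar\beta=4a+1 .$$

These depend only on $L$ and $m$. Put $R=L\sigma^2$, $C_0=R/\eta$, $y_1=L^3n$ and $p=5/4$. Define

$$F=\{x:|\nabla f(x)|<\gamma\sqrt n\},\qquad \Sigma(y)=\inf_{\beta>0}\big(\beta y+\ln Z(\beta)\big).$$

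The function $\Sigma$ is concave and nondecreasing, and $\operatorname{vol}P_y\le e^{\Sigma(y)}$.

For $|x|^2\ge2L^2n$, (C1) gives $x\cdot\nabla f(x)\ge|x|^2/(2L)$. Integrating along rays, and using $f\ge0$ and the Hessian bound, we obtain for all $x$

$$|x|^2/(4L)-Ln/2\le f(x)\le L|x|^2/2,\qquad |\nabla f|^2\le2Lf. \tag{1}$$

In particular, $Y_0<Rn$.

**Lemma B.1 (flat points are rare)** *We have $F\subset P_{y_1}$ and $e^{\Sigma(y_1)+n}\le\sigma^n$. On $[n/m,\infty)$, the slope of $\Sigma$ is at most $b$ and*

$$\operatorname{vol}(F\cap P_y)\le e^{\Sigma(y)-10\eta n}.$$

**Proof:** If $|x|^2\ge2L^2n$ then $|\nabla f|\ge\sqrt{n/2}$. Hence $|x|^2<2L^2n$ and $f<y_1$ on $F$. By (1),

$$\big(2\pi/(\beta L)\big)^{n/2}\le Z(\beta)\le e^{\beta Ln/2}(4\pi L/\beta)^{n/2}.$$

Taking $\beta=L^{-3}$ gives $e^{\Sigma(y_1)+n}\le(e^{5/2}\sqrt{4\pi}\,L^2)^n\le\sigma^n$. The same bounds give

$$\tfrac n2\ln\big(y/(Ln)\big)\le\Sigma(y)\le y+2Ln .$$

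So the chord of $\Sigma$ over $[n/(2m),n/m]$ has slope at most $b$, and concavity gives the slope bound.

For $x\in F$, Taylor's formula gives $f((1+\gamma)x)\le f(x)+3L^3\gamma^2n$. Therefore

$$(1+\gamma)^n\operatorname{vol}(F\cap P_y)\le e^{\Sigma(y)+3bL^3\gamma^2n}=e^{\Sigma(y)+\gamma n/4}.$$

Since $\ln(1+\gamma)\ge\gamma/2$ and $\gamma/4=10\eta$, the lemma follows. ∎

We next record three facts about a single step.

A random window can be produced by cutting all lines parallel to $\theta$ at the hyperplanes $\theta\cdot z\in\omega+w\mathbf Z$, with $\omega$ uniform on $[0,w)$. For $w=\infty$ no cut is made. Let $\Pi$ average a function over the intersection of each window with $P_y$. This is an orthogonal projection in $L^2(P_y)$.

A step in $P_y$ acts on densities by $H=H_y=\mathbf E\,\Pi$. The operator $H$ is self-adjoint, satisfies $0\le H\le I$ and $H1=1$, and is a contraction in every $L^q$. Put

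$$\mathcal E(\phi)=\langle\phi,\phi-H\phi\rangle=\mathbf E\,\|\phi-\Pi\phi\|_2^2 .$$

First, for any set $E\subset P_y$,

$$\langle\phi,H\phi\rangle\le c\|\phi\|_2^2\ \text{ for all $\phi$ vanishing off $E$}\quad\Longrightarrow\quad\|1_EH\|_{p\to p}\le c^{1/5}. \tag{2}$$

Indeed, $H^2\le H$ gives $\|1_EH\|_{2\to2}\le c^{1/2}$, and Riesz-Thorin interpolation with $L^1$ gives (2).

Second, if $\kappa$ is a radial probability density supported in a ball of radius at most $w/2$, then

$$\iint_{P_y\times P_y}(\phi(z)-\phi(z'))^2\,\kappa(z-z')\,dz\,dz'\le8\,\mathcal E(\phi). \tag{3}$$

To see this, write $z'=z+s\theta$. The two points share a window with probability at least $1/2$. When they do, the squared difference is at most $2(\phi-\Pi\phi)^2(z)+2(\phi-\Pi\phi)^2(z')$.

Third, for $x\notin F$ let $f'=\theta\cdot\nabla f(x)$. Let $d$ be the smaller of $|f'|/L$ and the distance from $x$ to the downhill end of the window. Then $f$ strictly decreases along the downhill segment of length $d$. The density of $\sqrt n\,\theta_1$ is at most $1/2$, so

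$$\Pr(|f'|\le t)\le t/\gamma,\qquad \Pr(d\le t)\le2Lt/\gamma . \tag{4}$$

The next lemma is the only place where (C2) is used.

**Lemma B.2 (small sets expand)** *There are $\lambda>0$ and $w_0$, independent of $n$, with the following property for large $n$ and $w\ge w_0$. If $n/m\le y\le Rn$, $E\subset P_y\setminus F$ and $\operatorname{vol}E\le e^{\Sigma(y)-4\eta n}$, then*

$$\|1_EH_y\|_{p\to p}\le(1-\lambda)^{1/5}.$$

**Proof:** By (2), it suffices to show that $\mathcal E(\phi)\ge\lambda\|\phi\|_2^2$ for $\phi$ vanishing off $E$. We extend $\phi$ smoothly beyond the level set, and cut the extension into pieces to which (C2) applies at different values of $\beta$. Put

$$\rho=\lceil800Aa^2LR/\eta\rceil,\qquad M=e^{a\rho^2},\qquad w_0=4\rho .$$

*Part 1: a consequence of (C2).* Let $\beta\le\bar\beta$. Let $u$ be Lipschitz with compact support, on which $\beta(y-f)\le\eta n$. We claim that

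$$\|u\|_2^2\le\frac{A}{\beta\eta n}Q_\beta(u)+e^{3\eta n-\Sigma(y)}\|u\|_1^2. \tag{5}$$

We may assume that $\|u\|_2=1$ and that the first term on the right is less than $1$. Jensen's inequality gives $\int u^2\ln u^2\ge-2\ln\|u\|_1$. By (C2),

$$2\eta n\ge\int u^2\ln u^2+\beta\int u^2f+\ln Z(\beta)\ge-2\ln\|u\|_1+\Sigma(y)-\eta n,$$

which proves (5).

*Part 2: extension.* Let $\kappa$ be the probability density proportional to $(1-|z|^2/\rho^2)_+^n$. Under $\kappa$, the ratio $|z|^2/\rho^2$ has the Beta$(n/2,n+1)$ law. For any unit vector $e$, this gives

$$\int\frac{(e\cdot\nabla\kappa)^2}{\kappa}=\frac{3n^2}{(n-1)\rho^2}\le6n .$$

The density of $z_1$ is proportional to $(1-z_1^2/\rho^2)_+^{(3n-1)/2}$, so $\sqrt{3n}\,z_1/\rho$ is asymptotically standard normal. Put

$$U=\{f<y+3\rho^2\},\qquad \Omega=U\cap\{|\nabla f|>\gamma\sqrt n/2\},\qquad \mu=\kappa*1_{P_y}.$$

For $x\in\Omega$ and $|z|\le\rho$, we have $f(x+z)<y+4L\rho^2+\nabla f(x)\cdot z$. Thus $\mu(x)$ is at least the probability that $\sqrt{3n}\,z_1/\rho\le-t$, where $t=8\sqrt3L\rho/\gamma$. The limiting normal tail exceeds $e^{-t^2}$. Hence $\mu\ge1/M$ on $\Omega$ for large $n$.

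Define $\psi=(\kappa*\phi)/\mu$ on $\Omega$, and $\psi=0$ on $U\setminus\Omega$. Points within $\rho$ of $E$ have $|\nabla f|\ge\gamma\sqrt n-L\rho>3\gamma\sqrt n/4$, so $\psi$ is $C^1$ on $U$.

On $\Omega$, the value $\psi(x)$ is a weighted average of $\phi$ over $P_y$. Jensen's inequality and (3) therefore give

$$\int_U|\psi|\le M\|\phi\|_1,\qquad\int_U\psi^2\le M\|\phi\|_2^2,\qquad\int_{P_y}(\psi-\phi)^2\le8M\mathcal E(\phi). \tag{6}$$

Also on $\Omega$,

$$\nabla\psi(x)=\mu(x)^{-1}\int_{P_y}(\phi(z)-\psi(x))\nabla\kappa(x-z)\,dz .$$

Applying Cauchy-Schwarz in each direction $e$, and writing the variance as a double integral, we get

$$|\nabla\psi(x)|^2\le\frac{3n}{\mu(x)^3}\iint_{P_y\times P_y}(\phi(z)-\phi(z'))^2\kappa(x-z)\kappa(x-z')\,dz\,dz'.$$

Integrate in $x$ and apply (3) to $\kappa*\kappa$. This yields

$$\int_U|\nabla\psi|^2\le24nM^3\mathcal E(\phi). \tag{7}$$

*Part 3: localization in the objective value.* We use the standard IMS partition of unity. Write $s=f(x)-y$ and $\Theta(s)=2as_+^2/\rho^2$. For integers $j\le\rho$ put

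$$\chi_j(s)=\cos\!\big(\tfrac\pi2(s/\rho-j)\big)\,1_{\{|s-j\rho|\le\rho\}},\qquad u_j=\psi\chi_je^{-\Theta/2},\qquad\beta_j=1/\rho+\Theta'(j\rho).$$

At most two of the $\chi_j$ are nonzero at any point. Also $\sum\chi_j^2\le1$, with equality for $s\le\rho^2$. Each $u_j$ is Lipschitz with compact support in $U$, and $1/\rho\le\beta_j\le\bar\beta$.

For $j\ge1$ we have $f\ge y$ on the support of $u_j$. For $j\le0$ we have $\beta_j(y-f)\le Rn/\rho\le\eta n$. So (5) applies to every pair $(u_j,\beta_j)$. Now

$$2\nabla u_j+\beta_ju_j\nabla f=e^{-\Theta/2}\Big[2\chi_j\nabla\psi+\psi\big(2\chi_j'+(\beta_j-\Theta')\chi_j\big)\nabla f\Big].$$

The coefficient of $\psi\nabla f$ in the bracket is at most $(\pi+1+4a)/\rho\le5a/\rho$ in absolute value. By (1), $|\nabla f|^2\le4LRn$ on $U$. With $T=\int_U\psi^2e^{-\Theta}$, inequality (7) gives

$$\sum_jQ_{\beta_j}(u_j)\le192nM^3\mathcal E(\phi)+400a^2LRnT/\rho^2 .$$

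Since $e^{-\Theta}\le M^{-2}$ for $s\ge\rho^2$, the bounds (6) give

$$\sum_j\|u_j\|_2^2\ge T-\|\phi\|_2^2/M,\qquad\sum_j\|u_j\|_1^2\le2M^2\|\phi\|_1^2\le2M^2\operatorname{vol}(E)\,\|\phi\|_2^2 .$$

Sum (5) over $j$, using $1/\beta_j\le\rho$. By the choice of $\rho$, the resulting coefficient of $T$ on the right is at most $1/2$. Hence

$$T/2\le\big(1/M+2M^2e^{-\eta n}\big)\|\phi\|_2^2+192A\rho M^3\mathcal E(\phi)/\eta .$$

For large $n$, the coefficient of $\|\phi\|_2^2$ is at most $1/8$. The last bound in (6) gives $\|\phi\|_2^2\le2T+16M\mathcal E(\phi)$. Together these prove the lemma with $\lambda=\eta/(1600A\rho M^3)$. ∎

**Lemma B.3 (thin layers)** *Let $J\subset\mathbf R$ have measure at most $\delta\le1$, and let $E=\{x\in P_y\setminus F:f(x)\in J\}$. Then*

$$\|1_EH_y\|_{p\to p}\le C_0\delta^{1/20}.$$

**Proof:** Refine the windows by an independent random grid of mesh $t=\delta^{1/4}$, and let $H'$ be the resulting operator. Refining increases each projection, so $H\le H'$.

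Fix $x\in E$. Except with probability $2Lt/\gamma+2t$, we have $|f'|\ge2Lt$ at $x$, and the refined window extends at least $t^2$ downhill from $x$.

In that case $f$ is monotone on the refined window, with absolute slope at least $t$. The window therefore meets $E$ in length at most $\delta/t$, and meets $P_y$ in length at least $t^2$. Hence $H'(x,E)\le5Lt/\gamma$ for all $x\in E$.

The kernel $H'$ is symmetric, so Schur's test gives $\langle\phi,H'\phi\rangle\le(5Lt/\gamma)\|\phi\|_2^2$ for $\phi$ vanishing off $E$. Now apply (2). ∎

To compare different levels, define for $0<y\le Rn$

$$W(y)=\Sigma(\min(y,y_1))+\eta y/R .$$

By Lemma B.1,

$$W\le\Sigma+\eta n,\qquad e^W\le\sigma^n,\qquad\operatorname{vol}(F\cap P_y)\le e^{W(y)-10\eta n}\quad(y\ge n/m). \tag{8}$$

For a density $\nu(x)$ of a point, and a joint density $u(y,x)$ of a level and a point $x\in P_y$, put

$$\|\nu\|_*^p=\int\nu^pe^{W(f(x))/4}\,dx,\qquad\|u\|_*^p=\iint u^pe^{W(y)/4}\,dx\,dy .$$

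Densities may have total mass less than one.

**Lemma B.4 (lowering the level)**

*(i) If $\nu(x)=\int u(y,x)\,dy$, then $\|\nu\|_*\le C_0\|u\|_*$.*

*(ii) Let $X$ have a density $\nu$ that vanishes on $F$. Let $X'$ result from one step from $X$ at level $f(X)$. Then $(f(X),X')$ has a density $u$ with $\|u\|_*\le C_0\|\nu\|_*$.*

**Proof:** (i) The slope of $W$ is at least $\eta/R$, so

$$\int_{f(x)}^{Rn}e^{W(f(x))-W(y)}\,dy\le C_0 .$$

Hölder's inequality in $y$ gives the claim.

(ii) Fix $\theta$ and $\omega$. For almost every $\theta$, we have $f'\ne0$ at $\nu$-almost every point. Consider one window, and let $\Lambda(y)$ be the length of its intersection with $P_y$. On that intersection, the joint density is

$$u_{\theta,\omega}=\Lambda(y)^{-1}\sum\frac{\nu}{|f'|},$$

where the sum runs over the points of the window with $f=y$ and $f'\neq0$.

Each such point has an open downhill segment of length $d$ inside $P_y$. These segments are disjoint. Indeed, if two met, then $f$ would be strictly monotone on their union and could not equal $y$ at both starting points. Hence $\sum d\le\Lambda(y)$. Hölder's inequality with weights $d$ now gives

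$$\int_{\text{window}}u_{\theta,\omega}^p=\Lambda(y)^{-1/4}\Big(\sum\frac\nu{|f'|}\Big)^p\le\sum\frac{\nu^p}{|f'|}\,(d|f'|)^{-1/4}.$$

Multiply by $e^{W(y)/4}$ and integrate over $y$ and over all windows. The change of variables removes the factor $1/|f'|$. Then average over $\theta$ and $\omega$, using convexity of $u\mapsto u^p$:

$$\|u\|_*^p\le\int\nu^pe^{W(f)/4}\,\mathbf E\,(d|f'|)^{-1/4}\,dx .$$

Since $|f'|\ge d$, inequality (4) bounds the expectation by $\mathbf E\,d^{-1/2}\le2\sqrt{2L/\gamma}\le C_0$. ∎

## C Theorem 3.1

**Proof:** The proof has three parts. The first bounds the density of every iterate. The second shows that the search avoids $F$. The third shows that a search which avoids $F$ makes steady progress.

Put

$$\delta=(36C_0^5)^{-20},\qquad\zeta=C_0\delta^{1/20}=\frac1{36C_0^4},\qquad C=\frac{2R}\delta+bR,\qquad K=\lceil Cn\rceil .$$

Let $\vartheta=(1-\lambda)^{(\ell-1)/5}$. Choose $\ell_0\ge2$ so that $C_0^2\vartheta\le1/4$ for all $\ell\ge\ell_0$.

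For the analysis, stop the search when any point it visits lies in $F$, or when $Y_k\le n/m$. Let $\nu_k$ be the density of $X_k$ on runs not stopped at or before that point, and put $N_k=\|\nu_k\|_*$.

Let $u_{k,j}(y,x)$ be the joint density of $Y_k$ and the $j$th point of the following sequence, on runs not stopped before that point. Write $\bar u_{k,j}=1_{F^c}u_{k,j}$. Then:

- $u_{k,1}$ arises from $\nu_k$ as in Lemma B.4(ii);
- $u_{k,j+1}(y,\cdot)=H_y\bar u_{k,j}(y,\cdot)$;
- $\nu_{k+1}\le\int\bar u_{k,\ell}\,dy$.

By (8) and Lemma B.4,

$$N_0\le1,\qquad\|u_{k,j}\|_*\le C_0N_k,\qquad N_{k+1}\le C_0^2N_k . \tag{9}$$

Applying Lemma B.3 to the last step of a sequence gives the following refinement.

(T) *If $Y_{k+1}$ is also required to lie in a set of measure at most $\delta$, which may depend on $Y_k$, then the last factor in (9) improves from $C_0^2$ to $C_0^2\zeta$.*

**Part 1 of proof:** Show that for all $k$,

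$$N_k\le2C_0^2\delta^{-1/5}e^{\eta n}. \tag{10}$$

Let $q_k(y)=\int u_{k,1}(y,x)\,dx$ and $J_k=\{y:q_k(y)>1/\delta\}$. The set $J_k$ has measure at most $\delta$. By (T) and (9), for $k\ge1$ the runs with $Y_k\in J_k$ contribute at most $C_0^4\zeta N_{k-1}=N_{k-1}/36$ to $N_{k+1}$.

Now fix a level $y\notin J_k$, and put $\tau=\delta^{-1}e^{4\eta n-\Sigma(y)}$. Each $\bar u_j=\bar u_{k,j}(y,\cdot)$ has mass at most $q_k(y)\le1/\delta$. So the sets $E_j=\{\bar u_j>\tau\}$ satisfy the hypotheses of Lemma B.2. Since $H_y1=1$,

$$(\bar u_{j+1}-\tau)_+\le1_{E_{j+1}}H_y(\bar u_j-\tau)_+ .$$

It follows that $\|(\bar u_\ell-\tau)_+\|_p\le\vartheta\|\bar u_1\|_p$. For the rest of $\bar u_\ell$, (8) gives

$$e^{W(y)/4}\int\min(\bar u_\ell,\tau)^p\,dx\le(\tau e^{W(y)})^{1/4}q_k(y)\le(e^{5\eta n}/\delta)^{1/4}q_k(y).$$

Integrate over $y\notin J_k$ and apply Lemma B.4. For $k\ge1$ we obtain

$$N_{k+1}\le\tfrac14N_k+\tfrac1{36}N_{k-1}+C_0\delta^{-1/5}e^{\eta n}.$$

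Since $N_0\le1$ and $N_1\le C_0^2$, (10) follows by induction.

**Part 2 of proof:** Show that the search is unlikely to be stopped in $F$.

Lemma B.1 gives $\Pr(X_0\in F)\le e^{-10\eta n}$. By Hölder's inequality and (8), the probability of being stopped in $F$ at step $j$ of the sequence following $X_k$ is at most

$$\|u_{k,j}\|_*\Big(\int_{n/m}^{Rn}\operatorname{vol}(F\cap P_y)\,e^{-W(y)}dy\Big)^{1/5}\le C_0N_k(Rn)^{1/5}e^{-2\eta n}.$$

By (10), the total over the first $K$ iterations is $O(\ell n^{6/5}e^{-\eta n})$, with a constant independent of $\ell$.

**Part 3 of proof:** Show that the search is unlikely to run for $K$ iterations without being stopped.

Call an iteration *slow* if $Y_{k+1}\ge Y_k-\delta$. Since $Y_0<Rn$ and $K\ge2Rn/\delta$, at least $K/2$ of the first $K$ iterations are slow.

Fix a set of at least $K/2$ indices. Let $\nu$ be the density of $X_K$ on unstopped runs in which all these iterations are slow. Applying (9) and (T) successively to the restricted densities gives

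$$\|\nu\|_*\le C_0^{2K}\zeta^{K/2}=6^{-K}.$$

The density $\nu$ vanishes unless $n/m<f<Rn$. By Hölder's inequality and Lemma B.1,

$$\int\nu\le\|\nu\|_*\,e^{(\Sigma(Rn)-\Sigma(n/m))/5}\le6^{-K}e^{bRn/5}.$$

There are at most $2^K$ sets of indices, and $K\ge bRn$. So the probability of $K$ unstopped iterations is at most $e^{-n}$.

Outside the events of Parts 2 and 3, we have $Y_k\le n/m$ for some $k\le K$, and hence $Y_K\le n/m$. For large $n$, these events have total probability at most $\ell e^{-\eta n/2}$. ∎

## D Lemma 3.2

**Proof:** *Condition (C1).* We have $\|\nabla^2g\|\le1+D^2$, so $\|\nabla^2f\|\le2D^4$. The bounds on $p_e$ and its Hessian imply $|\nabla p_e|\le2D$. Hence $|\nabla g(z)-z|\le2D^2\sqrt n$, and the minimizer $z_*$ of $g$ satisfies $|z_*|\le2D^2\sqrt n$. Therefore

$$(x-x_*)\cdot\nabla f=(z-z_*)\cdot\nabla g\ge|z-z_*|^2-4D^2\sqrt n\,|z-z_*|\ge\frac{|x-x_*|^2}{2D^2}-8D^4n .$$

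*Condition (C2).* Work in the coordinates $z$. This leaves the left side of (C2) unchanged and increases $Q_\beta$ by at most a factor $D^2$.

Let $X$ have density $u^2$, and let $V$ be independent of $X$ with density $\pi_\beta$. Write $h$ for differential entropy. All entropies below are finite, because $u^2$ is bounded with compact support and $\pi_\beta$ has Gaussian tails.

For a block $B$, consider the relative entropy of the law of $X_B$ given $X_{B^c}$ with respect to the corresponding conditional law of $\pi_\beta$. Its mean is

$$\Delta_B=-h(X_B\mid X_{B^c})+\mathbf E\ln\int e^{-\beta[g(z_B,X_{B^c})-g(X)]}\,dz_B .$$

At most $rD$ terms involve $B$. So the conditional law of $\pi_\beta$ is the Gaussian $N(0,I/\beta)$ times a factor whose logarithm has oscillation at most $2\beta rD^2$. Apply the Gaussian logarithmic Sobolev inequality [6] and the bounded perturbation principle [8] in each block. Summing over blocks gives

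$$\sum_B\Delta_B\le\frac{e^{2\beta rD^2}}{2\beta}\,Q_\beta(u). \tag{11}$$

For a lower bound, apply Jensen's inequality to the integral over $z_B$, using the density of $V_B$:

$$\Delta_B\ge-h(X_B\mid X_{B^c})+h(V_B)-\beta\,\mathbf E\big[g(V_B,X_{B^c})-g(X)\big].$$

By the chain rule, $\sum_Bh(X_B\mid X_{B^c})\le h(X)$ and $\sum_Bh(V_B)\ge h(V)$.

Now compare $\sum_B[g(V_B,X_{B^c})-g(X)]$ with $g(V)-g(X)$. The quadratic contributes equally to both, as does every term contained in one block. Each of the at most $\xi n$ other terms meets at most $D$ blocks, so its two contributions differ by at most $4D^2$.

Since $h(V)-\beta\,\mathbf E\,g(V)=\ln\int e^{-\beta g}$, we conclude that

$$\sum_B\Delta_B\ge-h(X)+\beta\,\mathbf E\,g(X)+\ln\!\int e^{-\beta g}-4\beta D^2\xi n=\int u^2\ln(u^2/\pi_\beta)-4\beta D^2\xi n .$$

Together with (11), this proves (C2) with the stated constants. ∎
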